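# The Limit of Pseudo-Cube Coresets for Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for relational data has to be built from the tables, without computing their join. The aggregation tree of Chen, Yang, Huang and Ding (NeurIPS 2022) does this by covering an acyclic join of $s$ tables with $k$ "pseudo-cubes", whose radius is within a factor $2^{O(\log^2 s)}$ of optimal. We determine how far this factor can be reduced. Under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm reduces it to a constant, even with any polynomial number of pseudo-cubes and only two features per table. More precisely, a large constant factor $R$ takes time $n^{(\log n)^{2^{-\Theta(R)}}}$ on inputs of length $n$, and we prove both bounds. In polynomial time we achieve the factor $O(\log\log\min\{s,\log k\})$. Under a quantitative form of the hypothesis, the polynomial-time threshold is $\Theta(\log\log\log k)$.

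## 1 Introduction

Large data sets are often compressed before they are analyzed. A **coreset** is a small set of points that stands in for the whole input. One of the simplest constructions runs Gonzalez's $k$-center algorithm [14], which places every input point near one of $k$ representatives. The covering radius is at most twice the optimum, and it bounds the error of the summary.

Much practical data is **relational**: it is stored in $s$ tables, and the points are the rows of their join. The join can be exponentially larger than the tables, so even one pass over the points is unaffordable.

**Chen, Yang, Huang and Ding [7] showed that a cover can still be found.** They replace balls by *pseudo-cubes*, which are products of one ball per table. Membership in a pseudo-cube is checked table by table, so a database can count the rows inside it. Their aggregation tree merges covers of smaller groups of tables and returns $k$ pseudo-cubes with an explicit radius. The merges together lose a factor $2^{O(\log^2 s)}$, which is the source of the quasi-polynomial term in their coreset size.

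It is natural to expect that this loss comes from the particular tree, and that a better algorithm would recover a constant factor, as on explicit data. We show that this expectation is false.

### 1.1 Our Contributions

We study the following problem: given an acyclic join $P$ and an integer $k$, output $k$ pseudo-cubes of a common radius that cover $P$. Let $r_k$ be the optimal radius and $n$ the input length.

Lemma 1 of [7] uses only that $P$ is covered by $k$ balls of a given radius. A pseudo-cube of radius $r$ lies in a ball of radius $\sqrt{s}\,r$, so that lemma gives ratio $2^{O(\log^2 s)}$ against $r_k$. Later algorithms for relational $k$-center reach ratio $2+\epsilon$ [4, 13], but they treat the numbers of tables and features as constants. We are not aware of any earlier superconstant hardness when the schema is part of the input.

Our bounds match.

| Goal | Lower bound (Corollary 1) | Upper bound (Theorem 2) |
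|---|---|---|
| Time for a large constant ratio $R$ | $n^{(\log n)^{2^{-O(R)}}}$, under Assumption 1 | $n^{(\log n)^{2^{-\Omega(R)}}}$ |
| Ratio in polynomial time | $\Omega(\log\log\log k)$, under Assumption 2 | $O(\log\log\min\{s,\log k\})$ |

The lower bounds apply to all deterministic algorithms, whether or not they use an aggregation tree. They also apply when the output may contain many more than $k$ pseudo-cubes.

**The main obstacle is the triangle inequality.** A standard reduction makes a row adjacent to every center that is consistent with it. The hidden row that encodes a solution is adjacent to no center, but it is usually at distance three from one. We remove these shortcuts with a **refutation tree**, in which every node carries its own copy of a gap-3SAT instance. A center reveals a small part of each node's label, and the positions revealed depend on what the center says lower in the tree. We prove that each level then forces paths to be two edges longer.

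The matching algorithm modifies the aggregation step of [7]. It conditions on the values of the join features, and it squares the fan-out from one level to the next.

### 1.2 Other Related Works

Relational clustering was studied in [9, 12, 19]. Counting join results under exact additive inequalities is hard [3, 19], but those results give no large gap in distances. Selecting an optimally diverse set of query answers, or of strings accepted by a DAG, is hard as an exact problem [18, 20].

Our reduction borrows several ideas. Bundling clauses follows birthday repetition [1]. Using short transcripts as centers follows distributed PCPs [2, 16]. Lemma 1 is a second-moment version of the spread-family argument of [5]. Stacking gap instances to gain distance layer by layer appears in the $\log^* n$ hardness of asymmetric $k$-center [8], where the input is explicit and distances are directed. Doubly exponential scales also govern nearest neighbor search in $\ell_\infty$ [6, 15].

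## 2 Preliminaries

The tables $T_1,\dots,T_s$ have rational entries and feature sets $D_1,\dots,D_s$. Their join $P\subset\mathbb R^d$ is nonempty and **acyclic**: the tables are the nodes of a *join tree* in which the tables containing any given feature form a connected set. After any filtering of the individual tables, we can test the join for emptiness and find one of its points in polynomial time [21].

The integer $k\ge2$ is given in unary, so $k\le n$. Logarithms have base two. As in [7], put $\hat D_i=D_i\setminus\bigcup_{j<i}D_j$.

**Definition 1 (Pseudo-cube cover).** Let $\|p\|_\square=\max_i\|\operatorname{Proj}_{\hat D_i}(p)\|_2$. A *pseudo-cube* is a ball in this norm. A *cover of ratio $R$* consists of $k$ centers and a radius $r\le R\,r_k$ such that the corresponding pseudo-cubes cover $P$.

Distances between points of $P$ are measured in $\|\cdot\|_\square$.

**Remark 1.** Covering is the part of [7] for which a lower bound can be expected, because for averaged losses the dependence on $s$ disappears by standard sampling (cf. [11]). Suppose $k$ Euclidean balls of radius $r_0$ cover $P$, and split $P$ into $k$ corresponding cells. With probability $0.99$, a uniform sample of size $O(k/\tau^2)$ matches the cell frequencies within total variation $\tau$. Run Gonzalez's algorithm on the sample and weight the centers by their cluster sizes. This moves all but a $\tau$ fraction of the mass of $P$ by at most $4r_0$. In the notation of [7, Assumption 1], the error is at most $\beta F(\theta)+\alpha((4r_0)^z+\tau\Delta^z)$. Sampling does not, however, place *every* row near the coreset.

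The Exponential Time Hypothesis has recently been refuted by a 3SAT algorithm that saves a polylogarithmic factor in the exponent; see the account in [17]. We therefore use the weaker hypothesis proposed there [17, Hypothesis 3 and Lemma 4].

**Assumption 1 (Almost-ETH).** For every $\gamma>0$, 3SAT with $\nu$ clauses cannot be solved in time $O(2^{\nu^{1-\gamma}})$.

For the exact polynomial-time threshold we use a quantitative strengthening, which that algorithm does not contradict.

**Assumption 2.** For some $\delta\in(0,1)$, 3SAT with $\nu$ clauses cannot be solved in time $O\big(2^{\nu/2^{(\log\nu)^{1-\delta}}}\big)$.

**Claim 1 (Dinur [10]).** There are a constant $\epsilon>0$ and a polynomial-time map from 3CNF formulas with $\nu$ clauses to 3CNF formulas $\phi$ with $M\le\nu\operatorname{polylog}\nu$ clauses, with the following properties. If the input is satisfiable, so is $\phi$. Otherwise, every assignment violates at least $\epsilon M$ clauses of $\phi$.

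By repeating clauses and halving $\epsilon$, we assume $M=2^m\ge\nu$.

## 3 Lower Bound via Refutation Tree

We build the instance in Section 3.1 and prove that it has no short paths in Section 3.2. Throughout, $m$ exceeds a sufficiently large absolute constant. Fix an integer $1\le H\le\frac18\log m$, and put
$$q=2^{\lfloor m/10^{2H+1}\rfloor},\qquad k=2^{m^2M/q}.$$

**Our high-level idea.** A point of the join labels the nodes of a tree by partial assignments to $\phi$. If $\phi$ is far from satisfiable, the labels of siblings must conflict. A short certificate of these conflicts then serves as a center. If $\phi$ is satisfiable, some labelings have no conflicts, and we force these to be far apart.

### 3.1 Instance Construction

For $1\le h\le H$, set
$$t=\lceil q/\epsilon\rceil,\quad w=8M/q,\quad b_h=q^{10^{H+1-h}},\quad S=b_1^2,\quad u_h=S^{5h}.$$
Since $10^{2H+1}\le10m^{0.84}$, we have $q\ge m^{10}$ and $t\le q^2$. Since $20H\cdot10^H+1\le10^{2H+1}$, we have $u_H^2\le M/q\le w$. Note also that $b_{h-1}=b_h^{10}$ and $b_H=q^{10}$.

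**Bundles.** Let $e=\lfloor m/\log q\rfloor$. Read the first $e\log q$ bits of a clause's index as a vector in $\mathbb F_q^e$. There are at least $q^{e-1}\ge M/q^2\ge b_1$ linear hyperplanes, so we can fix $b_1$ distinct ones. *Bundle $a$* consists of the $M/q$ clauses in the $a$-th hyperplane.

For a uniformly random clause, memberships in different bundles are pairwise independent. Chebyshev's inequality gives:
$$\text{any $t$ bundles together miss at most a fraction }(q-1)/t<\epsilon\text{ of the clauses.}\tag{1}$$
We may assume that each bundle is satisfiable. Otherwise $\phi$ is unsatisfiable, and we output a join with a single point.

**Labels.** Take a tree whose root has height $H$, whose leaves have height $0$, and whose nodes of height $h\ge 1$ have $b_h$ children. It has $b_h\cdots b_H\le b_h^2$ nodes of height $h-1$, and at most $S$ nodes in total.

If $v$ is the $a$-th child of its parent, a *label* of $v$ is a string of $w$ bits that begins with a satisfying assignment of bundle $a$. This assignment uses fewer than $w/2$ bits, and the remaining bits are free. A *labeling* gives a label to every non-root node.

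Cut the label of a node of height $h-1$ into *blocks* of $u_h/2$ bits. To *encode* a block, use its bits as the coefficients of a polynomial over $\mathbb F_M$, and evaluate it at $u_h$ fixed distinct points. The encodings of two different blocks agree in fewer than $u_h/2$ positions.

**Definition 2 (Refutation and key).** A *claim* about a node names one block of its label and proposes its content. A *refutation* at a node of height $h$ makes $b_h$ claims about each child, with repetitions allowed. It must have the property that, among any $t$ children, two have claims that give different values to a common variable of $\phi$. A *key* of a node $v$ consists of one refutation at each non-leaf node of the subtree of $v$.

Nodes of height $h$ have the same set $\mathcal K_h$ of keys, and $\mathcal K_0$ contains only the empty key. A claim about a node of height less than $h$ takes at most $u_h$ bits. Hence a key in $\mathcal K_h$ takes at most $S^2u_h$ bits, and $|\mathcal K_{h-1}|\le2^{u_h/S^3}$.

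Each key will select a small set of positions in the encoded blocks. We need the following pseudorandomness property, which is proved in Appendix A.

**Lemma 1.** For each $h$, one can compute in time $2^{O(w)}$ sets $U_h(\kappa)\subseteq[u_h]$, for $\kappa\in\mathcal K_{h-1}$, such that:

(a) $|U_h(\kappa)|\le2u_h/b_h^2$ for every $\kappa$.

(b) Let $Q_1,\dots,Q_g\subseteq\mathcal K_{h-1}$, where $1\le g\le S$ and each $|Q_i|\le H$. Then
$$\frac1{g^2}\sum_{i,i'}b_h^{2|Q_i\cap Q_{i'}|}\le\frac54\quad\Longrightarrow\quad\Big|\bigcup_i\bigcap_{\kappa\in Q_i}U_h(\kappa)\Big|\ge\frac{u_h}2.$$
An intersection over no keys means $[u_h]$.

**Definition 3 (Certificate).** A *certificate* contains a key of the root, which determines a key $\kappa_v$ of every node $v$. It also contains a *share* for each non-root node $v$. If $v$ has height $h-1$, the share proposes the symbols at the positions $U_h(\kappa_v)$ in every encoded block of the label of $v$. A label of $v$ *fits* the certificate if it agrees with this share and with all claims about $v$.

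The share of a node of height $h-1$ has at most $(2w/u_h)(2u_h/b_h^2)m=4mw/b_h^2$ bits. All shares together therefore have at most $4Hmw$ bits. The root key has at most $S^2u_H\le w$ bits. So there are at most $2^{5Hmw}\le k$ certificates.

**The tables.** A *row* of a leaf $i$ is a choice of labels for the $H$ non-root nodes on the path to $i$. Let $G_i$ be the bipartite graph that joins a row to a certificate when all labels of the row fit it. Let $d_i$ be the distance in $G_i$, truncated at $2H$. We create two kinds of tables.

- Each non-root node $v$ has a feature $X_v$. Its value is the concatenation of the labels on the path to $v$, read as a binary fraction in $[0,1)$. The table of $v$ lists all compatible pairs $(X_{\operatorname{parent}(v)},X_v)$. If the parent is the root, it lists only $X_v$.
- Each leaf $i$ and each row $z$ of $i$ have a feature $W_{i,z}$. Their table, on the features $(X_i,W_{i,z})$, lists $(z',d_i(z,z'))$ for all rows $z'$ of $i$.

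The join is acyclic, and its points correspond to the labelings. Order the tables from top to bottom. Every $\hat D_j$ is then a single feature, so pseudo-cubes are ordinary axis-parallel cubes.

**Theorem 1.** The above join $P$ can be constructed in time $2^{O(m^2M/q)}$ and has the following properties.

(i) If every assignment violates at least $\epsilon M$ clauses of $\phi$, then $r_k\le1$.

(ii) If $\phi$ is satisfiable, then $P$ contains $2^M$ points at pairwise distance at least $2H$.

**Corollary 1.** The following hold even if each table has at most two features and the output may contain any number of pseudo-cubes.

(a) Under Assumption 1, for every fixed integer $H\ge2$, no algorithm with running time $n^{(\log n)^\gamma}$, where $\gamma=10^{-2H-2}$, computes covers of ratio less than $H$.

(b) Under Assumption 2, no polynomial-time algorithm computes covers of ratio $\frac{\delta}{10}\log\log\log k$ for all large $k$.

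**Remark 2.** Theorem 1 gives the same hardness for three related tasks in $\ell_\infty$: estimating the $k$-center radius, finding a point of $P$ approximately farthest from $k$ given centers, and selecting $k+1$ points of $P$ with approximately maximum minimum distance. The second task is the greedy step of Gonzalez's algorithm.

### 3.2 The Shortcut Issue

Suppose that $\phi$ has a satisfying assignment $x^*$. Call a labeling *honest* if the assignment part of every label agrees with $x^*$. An honest labeling does not fit any certificate at all nodes. However, it might be close to one certificate in every graph $G_i$, through a different short path at each leaf. We must rule this out.

**High-level idea.** Along a path in $G_i$, the label of a node $v$ keeps its symbols at the positions that all certificates on the path reveal. By induction, paths at different leaves use very different keys of $v$. Together they therefore preserve at least half of the positions, so they cannot all end at the same false block. It follows that few leaves can reach any fixed key of the parent of $v$, even with one more step.

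Fix an honest labeling $y$, and let $y_i$ be its row at leaf $i$. A leaf $i$ below $v$ *reaches the key $\kappa$ of $v$ in $j$ steps* if some certificate with $\kappa_v=\kappa$ is within distance $2j-1$ of $y_i$ in $G_i$. The following is our key lemma.

**Lemma 2.** For each $1\le h\le H$, the following hold.

$(A_h)$ Let $v$ have height $h$, let $\kappa\in\mathcal K_h$, and let $1\le j\le h$. At most a fraction $b_j^{-1/2}$ of the leaves below $v$ reach $\kappa$ in $j$ steps.

$(B_h)$ Let $v$ have height $h-1$, and fix a claim about $v$ that is false for $y$. At most a fraction $1/b_h$ of the leaves $i$ below $v$ have a row that satisfies this claim and lies within distance $2(h-1)$ of $y_i$.

*Proof.* Regard $(A_0)$ as vacuous. We assume $(A_{h-1})$, and prove first $(B_h)$ and then $(A_h)$.

*Proof of $(B_h)$.* Let $\mathcal L$ be the set of leaves in question, and suppose that its fraction exceeds $1/b_h$. For each $i\in\mathcal L$, fix a path in $G_i$ from $y_i$ to a row satisfying the claim, passing through at most $h-1$ certificates. Let $Q_i$ be the set of keys that these certificates give to $v$.

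Two consecutive rows of the path fit the same certificate. So their encoded blocks at $v$ agree on $U_h(\kappa_v)$, where $\kappa_v$ is that certificate's key of $v$. Hence the encodings of the true block and the claimed block agree on $\bigcap_{\kappa\in Q_i}U_h(\kappa)$. These two blocks are different, and neither depends on $i$. Therefore
$$\Big|\bigcup_{i\in\mathcal L}\bigcap_{\kappa\in Q_i}U_h(\kappa)\Big|<\frac{u_h}2.\tag{2}$$

Now fix $i'\in\mathcal L$ and $1\le j\le h-1$, and suppose that $|Q_i\cap Q_{i'}|\ge j$. At most $j-1$ certificates on the path of $i$ come after the first $h-j$. So $i$ reaches some key in $Q_{i'}$ in $h-j$ steps. By $(A_{h-1})$ and $|Q_{i'}|\le H$, the fraction of $i\in\mathcal L$ for which this happens is at most
$$H\,b_h\,b_{h-j}^{-1/2}=H\,b_h^{1-10^j/2}.$$
Since $4j+1\le10^j/2$ for all $j\ge1$, we obtain
$$\frac1{|\mathcal L|^2}\sum_{i,i'\in\mathcal L}b_h^{2|Q_i\cap Q_{i'}|}\le1+H\sum_{j\ge1}b_h^{2j+1-10^j/2}\le1+H\sum_{j\ge1}b_h^{-2j}\le\frac54.$$
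Lemma 1(b) now contradicts (2).

*Proof of $(A_h)$.* The key $\kappa$ determines a key of each child of $v$, and all children have equally many leaves. For $j<h$, the statement follows by applying $(A_{h-1})$ to each child.

Let $j=h$, and consider the refutation that $\kappa$ makes at $v$. Claims that are true for $y$ agree with $x^*$, so they never conflict. Hence at most $t-1$ children have only true claims.

Take any other child $v'$, and fix a false claim about it. If a leaf $i$ below $v'$ reaches $\kappa$ in $h$ steps, then the last row on its path satisfies this claim and is within distance $2(h-1)$ of $y_i$. By $(B_h)$, this holds for at most a fraction $1/b_h$ of the leaves below $v'$. The total fraction is therefore at most
$$\frac{t-1}{b_h}+\frac1{b_h}\le\frac{q^2}{b_h}\le b_h^{-1/2}.\qquad\square$$

Theorem 1 and Corollary 1 are derived from Lemma 2 in Appendix B.

## 4 A Matching Algorithm via Conditioned Aggregation

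**Our high-level idea.** Once the values on their boundaries are fixed, disjoint parts of the join tree can be filled in independently. Their packing numbers therefore multiply. If $P$ has packing number at most $k$, then each of its points splits into $O(f)$ parts that are either trivial or have packing number about $k^{1/f}$. Within such a part we can afford a grid of $O(f)$ factors, which divides the exponent by $f$ again. The fan-out thus squares at every level, while each level adds only a constant to the ratio.

First, replace each table of degree greater than three in the join tree by a path of copies. The copies introduce no new features. The resulting tree has at most $2s$ nodes and maximum degree three. A *region* is a connected set of nodes with at most three edges leaving it. The following standard facts are proved in Appendix C.

**Claim 2.** (a) For a family of connected sets in a tree, the minimum number of nodes meeting all members equals the maximum number of pairwise disjoint members. Both can be found greedily.

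(b) Given a region $J$ and $Z\subseteq J$, one can compute a set $\bar Z$ with $Z\subseteq\bar Z\subseteq J$ and $|\bar Z|\le2|Z|+1$, such that each component of $J\setminus\bar Z$ has at most two leaving edges.

The *parts of $Z$* are these components together with the single nodes of $\bar Z$. They partition $J$ into at most $6|Z|+4$ regions.

**Definition 4 (Piece).** For a region $J$ and $p\in P$, the *piece* $A(J,p)$ is the set of all choices of tuples in the tables of $J$ that are compatible with each other and with the tuples of $p$ outside $J$. Distances in a piece are measured on the tables of $J$.

A piece is determined by its region and the values of the shared features on at most three edges. So there are polynomially many pieces, and $P$ is one of them. For $x\in A(J,p)$ and a region $J'\subseteq J$, we define $A(J',x)$ by completing $x$ with $p$. Changing $x$ within such a sub-piece preserves its boundary values. Hence **changes within sub-pieces on disjoint regions can be made simultaneously**.

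Fix a trial radius $r\ge0$. A set is *separated* if its pairwise distances exceed $r$. A *net* is a maximal separated subset. Let $\mu(A)$ be the largest size of a separated subset of $A$. A piece is *easy* if its region is a single table or its diameter is at most $4r$.

Given an integer $B\ge2$, let $L$ be the smallest integer with $B^{2^L-1}\ge4\min\{s,\log k\}$, and put
$$f_\ell=B^{2^\ell},\qquad\tau_\ell=2B/f_\ell.$$
Then $\tau_0=2$ and $f_\ell\tau_{\ell+1}=\tau_\ell$. At each level, every piece either *fails* or receives a *list*.

**Algorithm 1: Conditioned Aggregation**

**Input:** the tables, $k$, $B$ and $r$. **Output:** a cover of $P$, or "reject".

1. At every level, a single-table piece receives a net of itself, and any other easy piece receives one of its elements. At level $L$, all remaining pieces fail.
2. For $\ell=L-1,\dots,0$, put $f=f_\ell$ and $K=k^{\tau_\ell}$. Process each non-easy piece $A$, with region $J$, as follows.
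   - (a) Fail if there are $x\in A$ and $f$ disjoint regions $J'\subseteq J$ whose pieces $A(J',x)$ all failed at level $\ell+1$.
   - (b) Call a region $J'\subseteq J$ *wide* if $A(J',x)$ has diameter greater than $4r$ for some $x\in A$. Compute a smallest set $Z_0$ meeting all wide regions. Fail if $|Z_0|>K^2$.
   - (c) For each region $J'\subseteq J$, compute a net $N(J')$ of the union of the level-$(\ell+1)$ lists of the pieces $A(J',x)$, $x\in A$. Fail if some $|N(J')|>K$.
   - (d) For each $Z\subseteq\bar Z_0$ with $|Z|\le2f$, form the grid $\prod N(J')$ over the parts $J'$ of $Z$. For each grid point, select an element of $A$ in the pseudo-cube of radius $r$ around it, if there is one.
   - (e) The list of $A$ is a net of the selected elements.
3. Reject if $P$ fails at level $0$ or its list has more than $k$ points. Otherwise, return the list with radius $(3L+4)r$.

**Theorem 2.** Running Algorithm 1 for polynomially many values of $r$ yields a cover of ratio $6L+8$, with centers in $P$, in deterministic time $k^{O(B)}n^{O(1)}$. In particular:

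- $B=2$ gives ratio $O(\log\log\min\{s,\log k\})$ in polynomial time.
- For each fixed integer $j\ge1$, ratio $6j+8$ is achievable in time $k^{O((\log k)^{1/(2^j-1)})}n^{O(1)}$.

**Remark 3.** Since $\|\cdot\|_\square\le\|\cdot\|_2\le\sqrt s\,\|\cdot\|_\square$, the Euclidean covering factor $2^{O(\log^2s)}$ of [7] also improves, to $O(\sqrt s\log\log s)$. The price is a running time of much higher polynomial degree.

For a piece $A$ with region $J$, define its weight as
$$\omega(A)=\log_k\mu(A)+\frac{|J|}{2s}.$$
The algorithm does not compute this weight. It appears only in the following key lemma.

**Lemma 3.** If a piece $A$ fails at level $\ell$, then $\omega(A)>\tau_\ell$. Otherwise, its list is a separated subset of $A$, and every element of $A$ is within distance $(3(L-\ell)+4)r$ of the list.

*Proof.* The statement is clear for easy pieces. A non-easy piece has $\mu(A)\ge2$, so $\omega(A)\ge\frac1{\log k}+\frac1{2s}>\tau_L$. This proves the statement at level $L$. We proceed by downward induction.

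*Failures.* Suppose that $A$ fails in step (a). Substitute separated sets into the $f$ disjoint sub-pieces independently. This gives a separated subset of $A$ whose size is the product of their sizes. Thus $\omega(A)>f\tau_{\ell+1}=\tau_\ell$.

Suppose that $A$ fails in step (b). By Claim 2(a), there are more than $K^2$ disjoint wide regions. For each of them, choose two elements of $A$ that agree outside the region and are at distance greater than $4r$. If $\mu(A)\le K$, then two of these pairs round to the same ordered pair $(c,c')$ of points in a net of $A$. On the region of the first pair, the two elements of the second pair coincide. So $c$ and $c'$ are within $2r$ on that region, and the first pair is within $4r$. This is a contradiction. Hence $\mu(A)>K$, and $\omega(A)>\tau_\ell$.

If $A$ fails in step (c), then the elements of $N(J')$ extend to a separated subset of $A$. Again $\mu(A)>K$.

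*Covering.* Suppose that $A$ does not fail, and let $x\in A$. By step (a) and Claim 2(a), some set $Z'$ of fewer than $f$ nodes meets every region $J'\subseteq J$ for which $A(J',x)$ failed at level $\ell+1$.

Form $Z\subseteq\bar Z_0$ as follows. Keep each node of $Z'$ that lies in $\bar Z_0$. Replace any other node of $Z'$ by the neighbors in $J$ of its component of $J\setminus\bar Z_0$. There are at most two such neighbors, so $|Z|\le2f$.

We claim that $A(J',x)$ did not fail for any part $J'$ of $Z$. Suppose that it did. Then it is not easy, so $J'$ is a component of $J\setminus\bar Z$. Moreover, $J'$ contains some $z\in Z'$. As $z\notin Z$, the node $z$ lies in a component of $J\setminus\bar Z_0$ whose neighbors in $J$ all belong to $Z$. So $J'$ is contained in that component and misses $Z_0$. Then $J'$ is not wide, and $A(J',x)$ is easy. This is a contradiction.

On each part of $Z$, replace $x$ by its nearest element in the level-$(\ell+1)$ list. We obtain $x'\in A$ within distance $(3(L-\ell-1)+4)r$ of $x$. Some grid point for $Z$ is within $r$ of $x'$. Step (d) therefore selects an element within $2r$ of $x'$, and the final list has an element within $3r$ of $x'$. $\square$

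The proof of Theorem 2 is completed in Appendix D.

## 5 Conclusion

The loss in the pseudo-cube construction of [7] can be reduced to $O(\log\log\log k)$. Under Almost-ETH it cannot be made constant in polynomial time, and under Assumption 2 the triple logarithm is optimal.

Our lower bound concerns covers that come with a valid radius, as those of [7] do, compared with the best pseudo-cube cover of the same input. It does not apply to the Euclidean-ball objective or to inputs of bounded doubling dimension. It would be interesting to know whether it persists when the algorithm outputs only the centers.

## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.

[2] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.

[3] M. Abo-Khamis, S. Im, B. Moseley, K. Pruhs, A. Samadian. Approximate aggregate queries under additive inequalities. APOCS 2021.

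[4] P. K. Agarwal, A. Esmailpour, X. Hu, S. Sintos, J. Yang. Computing a well-representative summary of conjunctive query results. Proc. ACM Manag. Data, 2024.

[5] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Ann. of Math., 2021.

[6] A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. FOCS 2008.

[7] J. Chen, Q. Yang, R. Huang, H. Ding. Coresets for relational data and the applications. NeurIPS 2022.

[8] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, J. Naor. Asymmetric $k$-center is $\log^* n$-hard to approximate. J. ACM, 2005.

[9] R. Curtin, B. Moseley, H. Ngo, X. Nguyen, D. Olteanu, M. Schleich. Rk-means: Fast clustering for relational data. AISTATS 2020.

[10] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[11] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.

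[12] A. Esmailpour, S. Sintos. Improved approximation algorithms for relational clustering. arXiv:2409.18498.

[13] A. Esmailpour, S. Sintos. Faster relational algorithms using geometric data structures. arXiv:2603.11402.

[14] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci., 1985.

[15] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. J. Comput. Syst. Sci., 2001.

[16] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM, 2019.

[17] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

[18] T. C. Merkl, R. Pichler, S. Skritek. Diversity of answers to conjunctive queries. Log. Methods Comput. Sci., 2025.

[19] B. Moseley, K. Pruhs, A. Samadian, Y. Wang. Relational algorithms for $k$-means clustering. ICALP 2021.

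[20] Y. Shida, G. Punzi, Y. Kobayashi, T. Uno, H. Arimura. Finding diverse strings and longest common subsequences in a graph. arXiv:2405.00131.

[21] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

## A The Proof of Lemma 1

Write $u=u_h$, $\lambda=u/S^3$ and $\pi=b_h^{-2}\ge1/S$. Identify $\mathcal K_{h-1}$ with a subset of $\mathbb F_{2^\lambda}$. Independently for each position $x\in[u]$, choose a uniformly random polynomial $g_x$ of degree less than $2H$ over this field. Put $x$ in $U_h(\kappa)$ if the first $2\log b_h$ bits of $g_x(\kappa)$ are zero. For fixed $x$, these events have probability $\pi$ and are $2H$-wise independent.

By the Chernoff bound, (a) fails for some key with probability at most $2^\lambda e^{-u/(3S)}<1/4$.

For (b), fix $Q_1,\dots,Q_g$ satisfying the hypothesis, and fix a position $x$. The random variable
$$Y=\frac1g\sum_i\pi^{-|Q_i|}\,\mathbf 1\Big[x\in\bigcap_{\kappa\in Q_i}U_h(\kappa)\Big]$$
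has mean $1$. Its second moment is $g^{-2}\sum_{i,i'}\pi^{-|Q_i\cap Q_{i'}|}\le5/4$. By Chebyshev's inequality, $\Pr[Y=0]\le1/4$. So $x$ belongs to the union with probability at least $3/4$.

Different positions are independent. By Hoeffding's inequality, the union has fewer than $u/2$ elements with probability at most $e^{-u/8}$. The number of possible sequences $Q_1,\dots,Q_g$ is at most
$$S(2^\lambda+1)^{HS}\le2^{2HS\lambda}\le2^{u/S}.$$
Thus (b) fails with probability less than $1/4$, and suitable polynomials exist.

The polynomials are described by $2H\lambda u\le u^2\le w$ bits, and a candidate can be checked in time $2^{O(u)}$. Exhaustive search therefore takes time $2^{O(w)}$. $\square$

## B The Proofs of Theorem 1 and Corollary 1

**Running time.** There are at most $S$ leaves, at most $2^{Hw}$ rows per leaf, and at most $2^{5Hmw}$ certificates. We enumerate them and compute each $d_i$ by breadth-first search. Together with Lemma 1 and writing $k$ in unary, this takes time $2^{O(m^2M/q)}$.

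**Part (i).** Fix any labeling and any non-leaf node. Suppose that the labels of some $t$ children agreed on all their common variables. Then they would extend to one assignment satisfying $t$ bundles. By (1), this assignment would violate fewer than $\epsilon M$ clauses, which is impossible. So among any $t$ children, two disagree.

For each disagreeing pair of children, choose a variable on which they differ. For both children, make the true claim about the block containing that variable. Each child receives fewer than $b_h$ claims, where $h$ is the height of the node, and we pad with further true claims. This is a refutation.

Do this at every non-leaf node, and then add the true shares. We obtain a certificate $c$ that every label fits.

Associate with $c$ the center having $X_v=0$ for all $v$ and $W_{i,z}=d_i(z,c)$ for all $i,z$. At every leaf $i$, the row of the labeling is adjacent to $c$ in $G_i$. So the labeling's point differs from this center by at most $1$ in every feature. There are at most $k$ certificates, and hence $r_k\le1$.

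**Part (ii).** Consider the honest labelings in which all free bits are zero, except for the last $w/2$ bits at each child of the root. There are $2^{b_Hw/2}\ge2^M$ of them.

Two such labelings $y\ne y'$ differ in a block of some child $v$ of the root. The claim that describes this block of $y'$ is false for $y$. By $(B_H)$, some leaf $i$ below $v$ has $y'_i$ at distance greater than $2(H-1)$ from $y_i$ in $G_i$. The graph is bipartite, so $d_i(y_i,y'_i)=2H$. The two points therefore differ by $2H$ in the feature $W_{i,y_i}$. $\square$

**Corollary 1.** Apply Claim 1 and then Theorem 1. In case (i), a cover of ratio less than $H$ has radius less than $H$. In case (ii), every cover with fewer than $2^M$ pseudo-cubes has radius at least $H$. The running times below are less than $2^M$, and they bound the output size. So the reported radius decides satisfiability.

For (a), we have $q\ge M^{10\gamma}/2$, so $\log n=O(m^2M^{1-10\gamma})$. The total time is $2^{O((\log n)^{1+\gamma})}\le2^{M^{1-8\gamma}}$. Since $M\le\nu\operatorname{polylog}\nu$, this contradicts Assumption 1.

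For (b), take $H=\lfloor\frac\delta8\log m\rfloor$. Since $\log k\le M$, we have $\frac\delta{10}\log\log\log k<H$. Also $\log q\ge\frac1{10}m^{1-0.84\delta}-1$. A polynomial-time algorithm would therefore solve 3SAT in time
$$2^{O(m^2M/q)}\le2^{\nu/2^{(\log\nu)^{1-\delta}}},$$
which contradicts Assumption 2. $\square$

## C The Proof of Claim 2

For (a), root the tree. Choose a member whose top node is deepest, select that node, discard all members containing it, and repeat. Any remaining member that intersects the chosen member contains its top node. So the chosen members are pairwise disjoint, and the equally many selected nodes meet all members.

For (b), take the smallest subtree containing $Z$ and the outside neighbors of $J$. It has at most $|Z|+3$ leaves, and hence at most $|Z|+1$ nodes of degree three. All of these lie in $J$. Add them to $Z$ to obtain $\bar Z$.

Suppose that a component of $J\setminus\bar Z$ had three leaving edges. Their outer endpoints belong to the subtree. The median of these three endpoints lies in the component and has degree three in the subtree, a contradiction.

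Finally, deleting $\bar Z$ leaves at most $2|\bar Z|+1$ components. So there are at most $3|\bar Z|+1\le6|Z|+4$ parts. $\square$

## D The Proof of Theorem 2

**Ratio.** By Lemma 3, every returned cover is valid. If $P$ fails at level $0$, then $\omega(P)>2$, and so $\mu(P)>k$. A list with more than $k$ points also implies $\mu(P)>k$. Thus the algorithm rejects only when $\mu(P)>k$.

Try as $r$ every distance between the $\hat D_i$-projections of two tuples of one table $T_i$, including $0$. Every distance between points of $P$ is among these values. Let $r^*$ be the largest value that is at most $2r_k$. For $r=r^*$, the points of a separated set are more than $2r_k$ apart, so $\mu(P)\le k$. Hence $r^*$ is accepted. The smallest accepted value gives radius at most $(3L+4)r^*\le(6L+8)r_k$.

**Computational complexity.** Whether a sub-piece occurs in $A$ is decided by one emptiness test. The diameter of a piece is found by deleting the tuples that extend to none of its elements and comparing the remaining tuples table by table. All distance comparisons can be made on squares. So steps 1, 2(b), 2(c) and 2(e) take time polynomial in $n$ and in the numbers of elements processed.

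For step 2(a), note that any family of disjoint regions extends, by single nodes, to a partition of $J$. We maximize the number of failed pieces in such a partition by dynamic programming. Root $J$. A state consists of a node and the values of the features that it shares with its parent. For each state, try every piece whose region lies in $J$ and has this top node, and whose boundary values agree with the state and with those of $A$. Its score is $1$ if it failed at level $\ell+1$ and $0$ otherwise, plus the optimal scores of the states hanging below it in $J$. There are polynomially many states and pieces.

For step 2(d), we have $K^f=k^{2B}$. Since $\ell<L$, we also have $f<4B\log k$. The number of sets $Z$ is therefore at most
$$(2K^2+2)^{2f}\le16^fK^{4f}\le k^{24B}.$$
Each $Z$ has at most $12f+4\le14f$ parts, so its grid has at most $K^{14f}=k^{28B}$ points. Each grid point requires one emptiness test. The total time is $k^{O(B)}n^{O(1)}$.

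The two special cases follow by taking $B=2$ and $B=\lceil(4\log k)^{1/(2^j-1)}\rceil$. $\square$
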